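# Minimax forecasting in stochastic volatility models with an unknown hidden diffusion

Claude

*Autonomous unpublished manuscript*

We observe $n$ returns, at sampling interval $\Delta$, from a stochastic volatility model without price drift or leverage. The hidden variance is a stationary one-dimensional diffusion whose coefficients are unknown continuous functions. The only quantitative assumption is a bound on one positive and one negative moment of the variance. We determine, up to a factor $n^{o(1)}$, the minimax Kullback–Leibler risk for forecasting the next return. With no assumption on the rate of mixing, it is $n^{-3/4}$. Over diffusions with spectral gap at least $\lambda$, it is $T^{1/4}/n$, where $T=\max\{1,\min\{n,1/(\lambda\Delta)\}\}$. For fixed $\lambda>0$ and $\Delta$ it is $O((\log n)^9/n)$, which is the parametric rate up to logarithms. One forecast attains all these bounds without knowing $\lambda$. When the variance stays between known positive bounds, the optimal filter of the integrated variance is estimated at the same rates, up to one more logarithm.

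*Keywords:* diffusion processes; filtering; hidden Markov models; metric entropy; minimax prediction; spectral gap; stochastic volatility

## 1. Introduction

Stochastic volatility models are fitted largely in order to forecast returns and to filter the current variance. In the basic continuous-time model, the log-price $(Y_t)$ and its variance $(V_t)$ satisfy

$$dY_t=V_t^{1/2}\,dB_t,\qquad dV_t=b(V_t)\,dt+a(V_t)\,dW_t, \tag{1}$$

where $B$ and $W$ are independent Brownian motions, independent of $V_0$. The process $(V_t)$ is positive, stationary and unobserved. The data are the returns $Z_i=\Delta^{-1/2}(Y_{i\Delta}-Y_{(i-1)\Delta})$, $i\le n$.

Genon-Catalot, Jeantheau and Larédo (2000) showed that $(Z_i)$ is a hidden Markov model with a continuous state space. They bounded its mixing coefficients through the spectral gap of $(V_t)$, and obtained moment estimators with rate $n^{1/2}$ in parametric models. It is natural to ask how much is lost if no parametric form for $b$ and $a$ is available.

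For the estimation of unknown functions, the known rates are slow. Even for a directly observed diffusion at fixed $\Delta$, the problem is ill-posed and the rates depend on smoothness (Gobet *et al.* 2004). For a hidden diffusion, the estimators of van Es *et al.* (2003) and Comte *et al.* (2010) use $\Delta\to0$, and the former converge at logarithmic rates.

We show that forecasting is much easier. Measure a forecast density for $Z_{n+1}$ by its expected Kullback–Leibler divergence from the true conditional density given $Z_1,\dots,Z_n$. Let $\mathcal R_n(\lambda)$ be the minimax risk over all positive recurrent diffusions with continuous coefficients that have spectral gap at least $\lambda\ge0$ and satisfy $\mathrm E(V_0^{1+\delta}+V_0^{-\delta})\le K$. With $T=\max\{1,\min\{n,1/(\lambda\Delta)\}\}$, we prove that

$$c\,\frac{T^{1/4}}{n}\ \le\ \mathcal R_n(\lambda)\ \le\ \frac Cn\min\Big\{T^{1/4}e^{C\sqrt{\log n\,\log\log n}},\ T^{1/2}(\log n)^9\Big\}. \tag{2}$$

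The constants depend only on $\delta$ and $K$. No bound on $b$, $a$, $1/a$ or their moduli of continuity is needed. Thus $\mathcal R_n(0)=n^{-3/4+o(1)}$, and every $\rho$-mixing model in the class can be forecast at an almost parametric rate. Since (2) is uniform in $\Delta$, it covers both fixed and small sampling intervals.

The exponent $1/4$ has a heuristic explanation. Suppose that $V$ needs $T$ sampling intervals to cross its range. In $m$ intervals it moves by $(m/T)^{1/2}$, while $m$ returns locate it to within $m^{-1/2}$. The returns therefore resolve about $T^{1/4}$ cells of the state space. This resolution is familiar from Nelson and Foster (1994). The content of (2) is that each cell costs at least one parameter and at most $n^{o(1)}$ parameters, however irregular the coefficients are inside it.

The closest earlier work is Han, Jiang and Wu (2024), which builds on Han, Jana and Wu (2023) and improves on Sharan *et al.* (2018). It gives the minimax forecasting risk, without mixing conditions, for hidden Markov models with $k$ states. The transition matrix contributes $k^2n^{-1}\log(n/k^2)$, so the bound does not apply to a continuous state space. Kontoyiannis and Meyn (2017) approximate a given diffusion by finite hidden Markov models, under a condition that forces a discrete spectrum. Filters with unknown dynamics are studied for finite hidden chains by Moon and Weissman (2008) and De Castro *et al.* (2017). We know of no earlier minimax forecasting rate for model (1) with unrestricted coefficients.

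Several of our tools are borrowed. The passage from entropy to forecasting follows Yang and Barron (1999) and Han, Jiang and Wu (2024). Moment matching is used by Ghosal and van der Vaart (2001) to bound the entropy of Gaussian mixtures. The main new step is an entropy bound for the law of the whole sequence of returns, uniform over the hidden diffusion.

Section 2 contains two results on one-dimensional diffusions: a bound on the range of a stationary path, and a regeneration property at Poisson times. In Section 3 we state the two halves of (2), bound the entropy, and prove the theorems. Section 4 treats filtering and the usual models of finance. One technical proof is given in the Appendix.

## 2. Properties of stationary one-dimensional diffusions

### 2.1. Notation and assumptions

Fix $\delta\in(0,1]$ and $K>2$. We make the following assumptions.

**(A1)** The functions $b$ and $a$ are continuous on an interval $(l,r)\subset(0,\infty)$, and $a>0$.

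**(A2)** The scale density $\mathsf s(x)=\exp(-2\int^x b/a^2)$ is integrable at neither $l$ nor $r$, and $1/(a^2\mathsf s)$ is integrable on $(l,r)$. The variable $V_0$ has the density $\pi$ proportional to $1/(a^2\mathsf s)$.

**(A3)** $\mathrm E(V_0^{1+\delta}+V_0^{-\delta})\le K$.

Under (A1)–(A2), the equation for $V$ has a unique weak solution, which is stationary, recurrent and reversible. The interval $(l,r)$ is unknown as well.

Normalize the scale measure as $S(dx)=2\,dx/(a^2(x)\pi(x))$. The generator is then $\frac{d}{d\pi}\frac{d}{dS}$, and the Dirichlet form on $L^2_\pi$ is

$$\mathcal E(f)=\int\Big(\frac{df}{dS}\Big)^2dS=\frac12\int a^2f'^2\,d\pi .$$

For $\lambda\ge0$, let $\mathcal V(\lambda)$ be the class of diffusions satisfying (A1)–(A3) and

$$\lambda\operatorname{var}_\pi(f)\le\mathcal E(f)\qquad\text{for all locally absolutely continuous } f\in L^2_\pi. \tag{3}$$

Condition (3) says that the spectral gap is at least $\lambda$. Equivalently, the $\rho$-mixing coefficient at lag $t$ is at most $e^{-\lambda t}$ (Genon-Catalot *et al.* 2000, Theorem 2.6). For $\lambda=0$ it is no restriction.

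We use some classical facts (Itô and McKean 1965, Chapter 4; Fukushima *et al.* 1994, Chapter 2). For $\alpha>0$, the resolvent has the density $g_\alpha(x,y)=\psi_\uparrow(x\wedge y)\psi_\downarrow(x\vee y)$ with respect to $\pi$. Here $\psi_\uparrow$ and $\psi_\downarrow$ are positive solutions of $\frac{d}{d\pi}\frac{d}{dS}\psi=\alpha\psi$, increasing and decreasing respectively. If $\sigma_y$ is the hitting time of $y$, then

$$\mathrm E_xe^{-\alpha\sigma_y}=\frac{g_\alpha(x,y)}{g_\alpha(y,y)},\qquad \frac1{g_\alpha(y,y)}=\min\{\alpha\|f\|^2+\mathcal E(f):f(y)=1\}. \tag{4}$$

The Green function of a relatively compact interval $I$ is bounded by $S(I)$. Hence the mean exit time from $I$ is at most $\pi(I)S(I)$, from any starting point.

### 2.2. The range of a stationary path

Fix $A\ge1$ and let $y_0$ be the median of $\pi$. By (A2) there are points $y_k$, $k\in\mathbb Z$, such that the intervals $J_k=[y_k,y_{k+1})$ partition $(l,r)$ and

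$$\pi(J_k)\,S(J_k)=A .$$

Put $d=2\lceil3\log_2n\rceil$. For $x\in J_i$, define the window $\mathcal W(x)=(y_{i-d},\,y_{i+1+d})$.

**Proposition 2.1.** *Assume (A1), (A2) and (3). If $A\ge\min\{n,2/\lambda\}$, then $V$ leaves $\mathcal W(V_0)$ by time $2n$ with probability at most $Cn^{-2}$, where $C$ is universal.*

**Proof.** Set $\alpha=1/n$ and $\pi_k=\pi(J_k)$. By (4),
$$\gamma_j:=\mathrm E_\pi e^{-\alpha\sigma_{y_j}}=\frac1{\alpha g_\alpha(y_j,y_j)}.$$
In (4), take the function that equals $1$ at $y_j$, vanishes outside $(y_{j-1},y_{j+1})$, and is affine in the scale on $J_{j-1}$ and on $J_j$. This gives

$$\gamma_j\le(1+n/A)(\pi_{j-1}+\pi_j). \tag{5}$$

We shall also use $\mathbb 1\{\sigma_y\le2n\}\le e^2e^{-\alpha\sigma_y}$.

Suppose first that $A\ge2/\lambda$. For $k\ge0$ put $\Pi_k=\pi([y_k,r))$. Apply (3) to the function that is $0$ to the left of $J_k$, $1$ to its right, and affine in the scale on $J_k$. We obtain $\lambda\Pi_{k+1}/2\le\pi_k/A$, so $\Pi_{k+1}\le\pi_k=\Pi_k-\Pi_{k+1}$. Hence $\Pi_k\le2^{-k-1}$, and the left tail is bounded in the same way. By (5), outside an event of probability $Cn2^{-d/2}\le Cn^{-2}$, the path starts in $(y_{-d/2},y_{d/2})$ and stays there until time $2n$. This interval is then contained in $\mathcal W(V_0)$.

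Suppose now that $A\ge n$. Put
$$\varrho_k^+=\mathrm E_{y_k}e^{-\alpha\sigma_{y_{k+1}}},\qquad \varrho_k^-=\mathrm E_{y_{k+1}}e^{-\alpha\sigma_{y_k}}.$$
Integrating the equations for $\psi_\uparrow$ and $\psi_\downarrow$ twice, and using their monotonicity, we get

$$\frac1{\varrho_k^+}\ge1+\alpha\int_{J_k}\pi([y_k,y])\,S(dy),\qquad \frac1{\varrho_k^-}\ge1+\alpha\int_{J_k}\pi([y,y_{k+1}])\,S(dy).$$

Therefore $\varrho_k^+\varrho_k^-\le(1+\alpha A)^{-1}\le1/2$.

Let $j=i+1+d$ and $\beta_i=\int_{J_i}\mathrm E_xe^{-\alpha\sigma_{y_j}}\pi(dx)$. The strong Markov property gives $\beta_i\le\pi_i\prod_{i<k<j}\varrho_k^+$. By (4) and the symmetry of $g_\alpha$, we also have

$$\beta_i=\gamma_j\,\alpha\int_{J_i}g_\alpha(y_j,x)\,\pi(dx)\le\gamma_j\prod_{i<k<j}\varrho_k^- .$$

The inequality holds because a path from $y_j$ that lies in $J_i$ at an independent exponential time has already reached $y_{i+1}$. Taking the geometric mean of the two bounds and using (5),

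$$\sum_i\beta_i\le2^{-d/2}\sum_i(\pi_i\gamma_{i+1+d})^{1/2}\le2^{1-d/2}\le2n^{-3}.$$

Exits to the left are treated in the same way. □

The first argument is the elementary half of Muckenhoupt's (1972) criterion. The second uses reversibility in the spirit of the Carne–Varopoulos bound (Carne 1985).

### 2.3. Poisson sampling and regeneration

Let $\tau_1<\tau_2<\cdots$ be the points of an independent Poisson process of rate $M$. We call $X_k=V_{\tau_k}$ the *samples*. Fix a grid $x_0<\dots<x_N$ in $(l,r)$, with *cells* $I_i=(x_i,x_{i+1})$. Start $V$ at a grid point, called the first *anchor*.

We group the samples into *blocks*. From the anchor, wait for the next sample. If it lies outside $(x_0,x_N)$, the construction fails. Otherwise it lies almost surely in a cell $I_i$. The block consists of this sample and all further samples taken before $V$ next leaves $I_i$. The exit point $x_{i+s'}$, with $s'\in\{0,1\}$, is the next anchor. A block is thus described by its cell, its length $t\ge1$, its samples and its exit side $s'$.

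For $s\in\{0,1\}$, let $\nu_{i,s}$ be the law of a block with anchor $x_{i+s}$, restricted to the event that its cell is $I_i$. Put $\chi_j^\pm=\mathrm P_{x_j}(\sigma_{x_{j\pm1}}<\tau_1)$.

**Proposition 2.2.** *Assume (A1)–(A2).*

(i) *Given the earlier blocks, the law of a block depends only on its anchor $x_j$. On the event that its cell is $I_i$, this law is*
$$\chi_j^+\cdots\chi_{i-1}^+\,\nu_{i,0}\quad\text{if } j\le i,\qquad \chi_j^-\cdots\chi_{i+2}^-\,\nu_{i,1}\quad\text{if } j>i,$$
*where empty products equal $1$.*

(ii) *Let $I=I_i$ and $\pi_I=\pi(\cdot\mid I)$. On $L^2(\pi_I)$ there are a self-adjoint operator $0\le G\le1$ and functions $u_s,w_{s'}$, with $\|u_s\|\le1+M\pi(I)S(I)$ and $\|w_{s'}\|\le1$, such that for bounded $f_1,\dots,f_t$,*
$$\int_{\{\text{length }t,\ \text{exit side }s'\}}\ \prod_{k=1}^tf_k(X_k)\,d\nu_{i,s}=\langle u_s,\ f_1Gf_2\cdots Gf_t\,w_{s'}\rangle. \tag{6}$$

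(iii) *If $\pi(I)S(I)\le\tau_*$ for all cells, then, from any anchor and for any integer $j\ge1$, a block has length greater than $j\lceil2M\tau_*\rceil$ with probability at most $2^{-j}$.*

**Proof.** At the hitting time of a grid point, both $V$ and the Poisson process start afresh. To be sampled in $I_i$, the path must pass through all the intermediate grid points before the next Poisson time. This proves (i).

For (ii), let $G$ be $M$ times the resolvent of order $M$ of the diffusion killed on leaving $I$. It is self-adjoint with spectrum in $[0,1]$. Let $w_{s'}(y)$ be the probability, starting from $y$, of leaving $I$ on side $s'$ before $\tau_1$. Let $u_s(y)=M\pi(I)g_M(x_{i+s},y)$. Then (6) is the Markov property. If $f(x_{i+s})=1$, the Cauchy–Schwarz inequality gives

$$1\le\frac{\|f\|_{L^2_\pi}}{\pi(I)^{1/2}}+\big(S(I)\mathcal E(f)\big)^{1/2}\le\Big(\frac1{M\pi(I)}+S(I)\Big)^{1/2}\big(M\|f\|_{L^2_\pi}^2+\mathcal E(f)\big)^{1/2}.$$

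By (4), $g_M(x_{i+s},y)\le g_M(x_{i+s},x_{i+s})\le1/(M\pi(I))+S(I)$. This is the bound on $u_s$.

From any point of a cell, the mean number of further samples before exit is at most $M\tau_*$. Markov's inequality, applied $j$ times, proves (iii). □

## 3. Forecasting in the stochastic volatility model

### 3.1. The risk and the main results

Given $V$, the returns are independent and $Z_i$ has the centred Gaussian density $\varphi(\cdot\,;\overline V_i)$ with variance $\overline V_i=\Delta^{-1}\int_{(i-1)\Delta}^{i\Delta}V_t\,dt$. Write $Z_i^j=(Z_i,\dots,Z_j)$, and use $p$ for the true joint and conditional densities.

A *forecast* is a conditional density $\hat p(\cdot\mid Z_1^n)$. We consider two risks,

$$\mathcal R(\hat p)=\mathrm E\log\frac{p(Z_{n+1}\mid Z_1^n)}{\hat p(Z_{n+1}\mid Z_1^n)},\qquad \mathcal R^*(\hat p)=\mathrm E\log\frac{p(Z_{n+1}\mid V_0,Z_1^n)}{\hat p(Z_{n+1}\mid Z_1^n)} .$$

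The second compares $\hat p$ with an oracle that knows $V_0$ as well as $b$ and $a$. Hence $\mathcal R\le\mathcal R^*$. For $n\ge3$, set

$$L=\log n,\qquad \Lambda=e^{\sqrt{L\log L}},\qquad T=\max\{1,\min\{n,1/(\lambda\Delta)\}\}.$$

From now on, $c$ and $C$ are positive constants that depend only on $\delta$ and $K$, unless stated otherwise. They may change from line to line.

**Theorem 3.1.** *For each $n\ge3$ there is a forecast $\hat p$, depending only on $n$ and $\delta$, such that for all $\Delta>0$ and $\lambda\ge0$,*
$$\sup_{\mathcal V(\lambda)}\mathcal R^*(\hat p)\le r_n:=\frac Cn\min\{T^{1/4}\Lambda^C,\ T^{1/2}L^9\}.$$

**Theorem 3.2.** *For all $n\ge3$, $\Delta>0$ and $\lambda\ge0$, every forecast satisfies*
$$\sup_{\mathcal V(\lambda)}\mathcal R(\hat p)\ge c\,T^{1/4}/n .$$

Replacing $V_t$ by $V_{\Delta t}$ preserves (A1)–(A3) and multiplies the spectral gap by $\Delta$. We therefore take $\Delta=1$ in the rest of this section.

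Both proofs use the conditional entropies

$$\mathsf H_t=-\mathrm E\log p(Z_{t+1}\mid Z_1^t),\qquad \mathsf H_t^*=-\mathrm E\log p(Z_{t+1}\mid V_0,Z_1^t).$$

They are finite by (A3), and they satisfy the classical inequalities (cf. Birch 1962)

$$\mathsf H_t^*\le\mathsf H_{t+1}^*\le\mathsf H_{t+1}\le\mathsf H_t. \tag{7}$$

For the first, stationarity and the Markov property show that $\mathsf H_t^*$ is the entropy of $Z_{t+2}$ given $(V_0,V_1,Z_1^{t+1})$. All three then hold because conditioning reduces entropy.

### 3.2. Reduction to finitely many cells

In Sections 3.2 and 3.3, $n$ exceeds a constant depending on $\delta$. The constants that enter the construction depend on $\delta$ only. Set

$$\beta=6/\delta^2,\qquad M=n^{\lceil4\beta\rceil+1},\qquad f(v)=\min\{\max\{v,n^{-\beta}\},n^\beta\}.$$

Fix $A\in[1,2n]$. We use two choices of an integer $m$ and a number $h$, one for each bound in Theorem 3.1:

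$$\text{(I)}\quad m=\lceil A^{1/2}\rceil,\quad h=\frac1{2\Lambda(m+1)^{1/2}};\qquad\qquad\text{(II)}\quad m=1,\quad h=\frac1{12}.$$

Put $j_n=\lceil\log_2(n^3M)\rceil$ and $D=\lceil(4j_nA/m)^{1/2}\rceil$. The numbers $n^{-\beta}(1+h)^k\le n^\beta$, $k\ge0$, are called *levels*.

Given a diffusion and a starting point $x$, we build a grid on the closure of $\mathcal W(x)$. Cut each of its $2d+1$ intervals $J_k$ into $D$ parts of equal $\pi$-measure, and also into $D$ parts of equal $S$-measure. Add the point $x$ and the levels that lie in $\mathcal W(x)$. The number of cells satisfies $N\le CL(D+1/h)$, so that

$$N\le CL^{3/2}\Lambda A^{1/4}\ \text{ in case (I)},\qquad N\le CL^{3/2}A^{1/2}\ \text{ in case (II)}. \tag{8}$$

For each cell there are a level $v_i$ and a function $\xi:I_i\to[0,1]$ such that

$$\pi(I_i)S(I_i)\le A/D^2,\qquad f=v_i(1+h\xi)\ \text{ on } I_i. \tag{9}$$

Starting from $x$, generate complete blocks until at least $nM$ samples have been collected. Let $\Omega_0$ be the event that the construction does not fail and that each of these blocks has length at most $mM$. Define

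$$\widetilde V_i=\frac1M\sum_{k=(i-1)M+1}^{iM}f(X_k),\qquad \tilde p_x(z)=\mathrm E_x\Big[\mathbb 1_{\Omega_0}\prod_{i=1}^n\varphi(z_i;\widetilde V_i)\Big].$$

Let $p_x$ be the density of $Z_1^n$ given $V_0=x$.

**Proposition 3.1.** *If the diffusion belongs to $\mathcal V(\lambda)$ and $A\ge\min\{n,2/\lambda\}$, then $\|p_x-\tilde p_x\|_1$ is bounded by a measurable function of $x$ whose $\pi$-integral is at most $Cn^{-2}$.*

**Proof.** If $v\le w$, then $\varphi(\cdot\,;w)\ge(v/w)^{1/2}\varphi(\cdot\,;v)$. Hence $\|\varphi(\cdot\,;v)-\varphi(\cdot\,;w)\|_1\le2(w-v)/w$, and

$$\|p_x-\tilde p_x\|_1\le\mathrm P_x(\Omega_0^c)+2\sum_{i=1}^n\mathrm E_x\min\{1,|\widetilde V_i-\overline V_i|/\overline V_i\}. \tag{10}$$

We have $j_n\lceil2MA/D^2\rceil\le mM$, and there are at most $nM$ blocks. By Proposition 2.2(iii), one of them is too long with probability at most $n^{-2}$. The construction fails only if $\tau_{nM}>2n$ or $V$ leaves $\mathcal W(x)$ by time $2n$. Chebyshev's inequality and Proposition 2.1 therefore handle the first term of (10).

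The process $M^{-1}\sum_{\tau_k\le t}f(X_k)-\int_0^tf(V_u)\,du$ is a martingale. At time $\tau_{iM}$ its second moment is at most $n^{2\beta}i/M$. Moreover,
$$\mathrm E|\tau_{iM}-i|\le(i/M)^{1/2},\qquad \mathrm E|f(V_0)-V_0|\le n^{-\beta}+Kn^{-\beta\delta}.$$
Together these give $\mathrm E|\widetilde V_i-\overline V_i|\le Cn^{-6/\delta}$ for $i\le n$. By Jensen's inequality and (A3), $\mathrm P(\overline V_i<n^{-3/\delta})\le Kn^{-3}$. Each term of the sum in (10) thus has $\pi$-integral at most $Cn^{-3}$. □

### 3.3. Entropy of the law of the returns

The samples of a block affect $\tilde p_x$ only through the values $\xi_k=\xi(X_k)$. We now identify a measure $\nu=\nu_{i,s}$ with the family $(\nu^{t,s'})$, $t\le mM$, $s'\in\{0,1\}$. Here $\nu^{t,s'}$ is the law of $(\xi_1,\dots,\xi_t)$ on the event that the block has length $t$ and exit side $s'$. It is a sub-probability on $[0,1]^t$. We call such a family a *block law*.

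Split $\{1,\dots,t\}$ into $q\le m+1$ runs of consecutive indices, and let $\bar\xi_j$ be the average of $\xi_k$ over the $j$th run. For $c_1,\dots,c_q\in[0,1]$, put

$$\Phi(\xi_1,\dots,\xi_t)=\bigotimes_{j=1}^q\varphi(\cdot\,;1+hc_j\bar\xi_j)\in L^1(\mathbb R^q). \tag{11}$$

Define

$$\operatorname{dist}(\nu,\mu)=\sup\Big\|\int\Phi\,d(\nu^{t,s'}-\mu^{t,s'})\Big\|_1,$$

where the supremum is over $t$, $s'$, the runs and the $c_j$.

**Proposition 3.2.** *Fix $c_0>0$, $A$, and one of the cases (I), (II). The block laws of all diffusions satisfying (A1)–(A2), for all starting points and cells, can be divided into at most $e^{\mathcal H}$ classes of diameter at most $n^{-c_0}$. Here $\mathcal H=\Lambda^C$ in case (I) and $\mathcal H=CL^7$ in case (II), with $C$ depending on $\delta$ and $c_0$.*

The proof is in the Appendix. We now pass from one block to the whole sequence, using Lindeberg's replacement method.

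**Proposition 3.3.** *Fix $A$ and one of the two cases. The set of all functions $\tilde p_x$, over all diffusions satisfying (A1)–(A2) and all $x$, contains an $n^{-2}$-net for the $L^1$ norm whose log-cardinality is at most $A^{1/4}\Lambda^C$ in case (I) and $CA^{1/2}L^9$ in case (II).*

**Proof.** Let $\varepsilon=n^{-c_0}$. Consider two constructions with the same $N$, the same index of the starting point and the same levels $v_i$. Suppose that their numbers $\chi_j^\pm$ differ by at most $\varepsilon$, and that their corresponding block laws are within distance $\varepsilon$. We claim that the resulting functions satisfy

$$\|\tilde p-\tilde p'\|_1\le nM(N^2+2NmM)\,\varepsilon. \tag{12}$$

For $0\le k\le nM$, form the hybrid that draws its first $k$ blocks from the first construction and the remaining blocks from the second. This is possible by Proposition 2.2(i), since the next block depends only on the index of the anchor. Consecutive hybrids differ only in the law of one block.

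Fix the blocks that precede it, and fix its cell $I_i$, length $t$ and exit side $s'$. The later blocks then have a sub-probability law that is the same in both hybrids and does not depend on $(\xi_1,\dots,\xi_t)$. Fix these blocks as well.

The block under study meets at most $m+1$ of the groups of $M$ indices that define the $\widetilde V_j$. Suppose that it has $k_j\ge1$ indices in group $j$, and let $w_j$ be the value of $\widetilde V_j$ when $\xi_1=\dots=\xi_t=0$. By (9),

$$\widetilde V_j=w_j(1+hc_j\bar\xi_j),\qquad c_j=\frac{v_ik_j}{Mw_j}\le1 .$$

For groups beyond the $n$th, take $c_j=0$. Rescaling the $j$th coordinate by $w_j^{1/2}$ preserves $L^1$ norms and gives a function of the form (11). The coordinates of the other groups integrate to one.

Replacing the block law therefore costs at most $\varepsilon$ for each of the $2NmM$ triples $(i,t,s')$. Replacing the product of the $\chi_j^\pm$ costs at most $N\varepsilon$ for each cell. Summing over the hybrids proves (12).

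Choose $c_0$ so large that the right-hand side of (12) is at most $n^{-2}$. Classify the constructions by $N$, the starting index, the levels, the numbers $\chi_j^\pm$ rounded to precision $\varepsilon$, and the classes of the $2N$ block laws. Choose one function from each non-empty class. The logarithm of the number of classes is at most $C\bar N(L+\mathcal H)$, where $\bar N$ is the bound in (8). Since $L\le\Lambda$, the result follows. □

### 3.4. The upper bound

**Proposition 3.4.** *For $n\ge3$ there is a positive probability density $q$ on $\mathbb R^n$, depending only on $n$ and $\delta$, such that for all $\lambda\ge0$ and all diffusions in $\mathcal V(\lambda)$,*
$$\mathrm E\log\frac{p(Z_1^n\mid V_0)}{q(Z_1^n)}\le C\min\{T^{1/4}\Lambda^C,\ T^{1/2}L^9\}.$$

**Proof.** Write $Z=Z_1^n$, and let $q_0$ be the product of $n$ standard Cauchy densities. We first show that

$$\big\|\log^+\big(p_{V_0}(Z)/q_0(Z)\big)\big\|_{L^2(\mathrm P)}\le Cn. \tag{13}$$

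The ratio $p_{V_0}(Z)/\prod_i\varphi(Z_i;\overline V_i)$ has mean one, so its $\log^+$ has an exponential tail. Also,
$$\log\frac{\prod_i\varphi(Z_i;\overline V_i)}{q_0(Z)}\le\sum_i\Big(C+\tfrac12\log^+\frac1{\overline V_i}+\log(1+Z_i^2)\Big),$$
and each term on the right is bounded in $L^2$ by (A3). This proves (13). For bounded $n$ we may take $q=q_0$, so assume that $n$ is large.

Take the nets of Proposition 3.3 in both cases and for all $A\in\{1,2,4,\dots\}$ with $A\le2n$. There are at most $CL$ of them. Average the functions in each net, average over the nets, and divide by two. Add the multiple of $q_0$ that makes the total mass one. The result is $q$, and $q\ge q_0/2$.

Given a diffusion in $\mathcal V(\lambda)$, let $A$ be the smallest of these values with $A\ge\min\{n,2/\lambda\}$. Then $A\le4T$. Let $\mathcal N$ be the smaller of the two nets for this $A$, and let $p'_x$ be the first element of $\mathcal N$ nearest to $p_x$. By Propositions 3.1 and 3.3, the event $E=\{p_{V_0}(Z)>2p'_{V_0}(Z)\}$ satisfies

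$$\mathrm P(E)\le2\int\|p_x-p'_x\|_1\,\pi(dx)\le Cn^{-2}.$$

Outside $E$ we have $p_{V_0}(Z)/q(Z)\le CL|\mathcal N|$. On $E$ we use $q\ge q_0/2$, (13) and the Cauchy–Schwarz inequality. The expectation is therefore at most $\log(CL|\mathcal N|)+C$. □

**Proof of Theorem 3.1.** Take $q$ from Proposition 3.4 with $n+1$ in place of $n$. Let $q_t(\cdot\mid z_1^t)$ be its conditional density of coordinate $t+1$ given the first $t$ coordinates. Following Han, Jiang and Wu (2024), put

$$\hat p(z\mid Z_1^n)=\frac1{n+1}\sum_{t=0}^nq_t(z\mid Z_{n-t+1}^n).$$

By convexity, stationarity and the inequality $\mathsf H_t^*\le\mathsf H_n^*$ for $t\le n$,

$$\mathcal R^*(\hat p)\le\frac1{n+1}\sum_{t=0}^n\Big(-\mathrm E\log q_t(Z_{t+1}\mid Z_1^t)-\mathsf H_t^*\Big)=\frac1{n+1}\,\mathrm E\log\frac{p(Z_1^{n+1}\mid V_0)}{q(Z_1^{n+1})}.$$

Proposition 3.4 completes the proof. □

### 3.5. The lower bound

We place about $T^{1/4}$ unknown signs in the drift. Their size is chosen so that $n$ returns carry little information about them, while a constant multiple of $n$ returns carries a fixed amount about each. The symbols introduced in this subsection are local to it, and $\mathsf I$ denotes mutual information.

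**Proof of Theorem 3.2.** Choose $\varepsilon_0\le1/2$ such that $v^{1+\delta}+v^{-\delta}\le K$ whenever $|v-1|\le\varepsilon_0$. We shall choose, in this order, a small $\varepsilon\le1$, a small $\gamma\le\varepsilon^2$ and a large $T_0$. The constants in Steps 1–4 do not depend on these choices. Until Step 6 we assume that $T\ge T_0$, so that $T\le n$ and $\lambda\le1/T$.

*Step 1: the family.* Put

$$m=\lfloor T^{1/2}/3\rfloor,\qquad k=\lfloor\varepsilon m^{1/2}\rfloor,\qquad \kappa^2=\frac{\gamma m^2}{nk}\le\frac\gamma k .$$

Cut $[-\frac12,\frac12]$ into $2k$ consecutive intervals $I_1^+,I_1^-,\dots,I_k^+,I_k^-$ of equal length, and let $x_j$ be the centre of $I_j^+$. Fix a non-zero smooth function $\psi$ with values in $[0,1]$ and support in $[-\frac18,\frac18]$. For $\theta\in\{-1,1\}^k\cup\{0\}$, set
$$\psi_j(x)=\psi(k(x-x_j)),\qquad u_\theta=\kappa\sum_j\theta_j\psi_j .$$
Let $V=1+\varepsilon_0X$, where $X$ is the stationary diffusion on $(-1,1)$ given by

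$$dX_t=m^{-2}\Big(-X_t+\tfrac12(1-X_t^2)u_\theta'(X_t)\Big)dt+m^{-1}(1-X_t^2)^{1/2}\,dW_t .$$

Its stationary density $\pi_\theta$ is proportional to $e^{u_\theta}$, and its scale density is proportional to $e^{-u_\theta}/(1-x^2)$. Thus (A1)–(A3) hold.

For $\theta=0$ the eigenfunctions are the Legendre polynomials, and the eigenvalues of minus the generator are $i(i+1)/(2m^2)$, $i\ge0$. Since $|u_\theta|\le1$, the min–max principle gives, for every $\theta$,

$$\lambda_i\ge e^{-2}\,\frac{i(i+1)}{2m^2}. \tag{14}$$

In particular $\lambda_1\ge9e^{-2}/T\ge\lambda$, so the family lies in $\mathcal V(\lambda)$.

Give $\theta$ the uniform law on $\{-1,1\}^k$. The change of drift from $\theta=0$, divided by the diffusion coefficient, is at most $C\kappa k/m$. Girsanov's theorem yields

$$\mathsf I(\theta;Z_1^n)\le2\kappa+Cn\kappa^2k^2/m^2\le2+C\gamma k. \tag{15}$$

It also shows that, for paths on $[0,m]$ with a common starting point, the $\chi^2$-divergence from the case $\theta=0$ is at most $C\kappa^2k^2/m\le C\kappa^2\varepsilon^2$.

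*Step 2: a statistic for each sign.* Let $\hat X=\varepsilon_0^{-1}(m^{-1}\sum_{i\le m}Z_i^2-1)$. Over $[0,m]$, the martingale part of $X$ has quadratic variation at most $1/m$, and the drift contributes at most $Cm^{-1/2}$. Using also the conditional independence of the returns, we get, for all $x$ and $\theta$,

$$\mathrm E_x^\theta(\hat X-x)^4\le Cm^{-2}\le C\varepsilon^4k^{-4}. \tag{16}$$

For small $\varepsilon$, it follows that under the stationary law with $\theta=0$, both probabilities $\mathrm P^0(\hat X\in I_j^\pm)$ lie between $c/k$ and $C/k$. Hence there is $c_j\le C$ such that

$$F_j=\mathbb 1\{\hat X\in I_j^+\}-c_j\mathbb 1\{\hat X\in I_j^-\}$$

has mean zero under $\mathrm P^0$.

Put $g_j^\theta(x)=\mathrm E_x^\theta F_j$ and $\omega_j(x)=(1+k|x-x_j|)^{-4}$. From (16) and the $\chi^2$ bound,

$$|g_j^\theta(x)|+\mathrm E_x^\theta F_j^2\le C\omega_j(x),\qquad |g_j^\theta-g_j^0|\le C\varepsilon\kappa\,\omega_j^{1/2}. \tag{17}$$

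Moreover $g_j^0\ge1-C\varepsilon^4\ge1/2$ on the support of $\psi_j$. Since $\int g_j^0\,d\pi_0=0$ and $\kappa\le\varepsilon$, expanding $e^{u_\theta}$ gives

$$\mu_j(\theta):=\mathrm E^\theta F_j=\int u_\theta\,g_j^0\,d\pi_0+O(\varepsilon\kappa/k).$$

After multiplication by $\theta_j$, the average of the integral over $\theta$ is $\kappa\int\psi_jg_j^0\,d\pi_0\ge c\kappa/k$. We can therefore fix $\varepsilon$ so small that

$$|\mu_j(\theta)|\le C\kappa/k,\qquad \mathrm E[\theta_j\mu_j(\theta)]\ge c\kappa/k. \tag{18}$$

*Step 3: its variance.* Let $N=\lceil n/(\gamma m)\rceil$ and $n'=Nm\le2n/\gamma$. Let $\overline F_j$ be the average of $F_j$ over the $N$ successive groups of $m$ returns.

Fix $\theta$ and put $\bar g=g_j^\theta-\mu_j(\theta)$. By reversibility, $(X_m,\hat X)$ and $(X_0,\hat X)$ have the same law. The covariance of two terms of $\overline F_j$ at lag $i+1$ is therefore $\langle\bar g,P_{im}\bar g\rangle\ge0$, where $(P_t)$ is the semigroup of $X$. We have $\sum_{i\ge0}e^{-imy}\le1+1/(my)$ for $y>0$. The spectral theorem and an integration by parts then give

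$$\operatorname{var}_\theta\overline F_j\le\frac1N\Big(3\,\mathrm E^\theta F_j^2+\frac2m\int\Gamma^2\,dS\Big),\qquad \Gamma(x)=\int_{-1}^x\bar g\,d\pi_\theta=-\int_x^1\bar g\,d\pi_\theta .$$

Here $S(dx)\le Cm^2\,dx/(1-x^2)$. Use the first expression for $\Gamma$ when $x\le x_j$, and the second otherwise. By (17) and (18),

$$|\Gamma(x)|\le\begin{cases}Ck^{-1}(1+k|x-x_j|)^{-3}+C\kappa/k,&|x|\le3/4,\\ C(1-|x|)(k^{-4}+\kappa/k),&|x|>3/4.\end{cases}$$

As $\kappa^2\le1/k$, we obtain $\int\Gamma^2dS\le Cm^2k^{-3}$. Also $\mathrm E^\theta F_j^2\le C/k\le Cmk^{-3}$, and $N\ge m/(\kappa^2k)$. Hence

$$\operatorname{var}_\theta\overline F_j\le\frac{Cm}{Nk^3}\le\frac{C\kappa^2}{k^2}. \tag{19}$$

*Step 4: information in $n'$ returns.* By the Pinsker and Cauchy–Schwarz inequalities, (18) and (19),

$$\mathsf I(\theta_j;Z_1^{n'})\ge\frac12\,\mathrm E\big[\mathrm E(\theta_j\mid Z_1^{n'})^2\big]\ge\frac{(\mathrm E\,\theta_j\overline F_j)^2}{2\,\mathrm E\overline F_j^{\,2}}\ge c_1>0 .$$

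The signs are independent, so $\mathsf I(\theta;Z_1^{n'})\ge c_1k$. Choose $\gamma$ small and then $T_0$ large, so that the right-hand side of (15) is at most $c_1k/2$. By the chain rule, there is $t\in[n,n')$ with

$$\mathsf I(\theta;Z_{t+1}\mid Z_1^t)\ge\frac{c_1\gamma k}{4n}. \tag{20}$$

*Step 5: return to time $n$.* Let $\mathsf H_i$ and $\mathsf H_i^*$ now be averaged over $\theta$. Let $\overline{\mathsf H}_i$ be the entropy of $Z_{i+1}$ given $Z_1^i$ when $\theta$ is not known. It is non-increasing in $i$, because the mixture is stationary. The average risk of any forecast is at least

$$\overline{\mathsf H}_n-\mathsf H_n\ge(\overline{\mathsf H}_t-\mathsf H_t)-(\mathsf H_n-\mathsf H_t).$$

The first bracket is the left-hand side of (20). By (7), the second is at most

$$\mathsf H_n-\mathsf H_n^*\le\frac1{n+1}\sum_{i=0}^n(\mathsf H_i-\mathsf H_i^*)=\frac{\mathsf I(V_0;Z_1^{n+1}\mid\theta)}{n+1}.$$

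For fixed $\theta$, the Markov property gives

$$\mathsf I(V_0;Z_1^{n+1})\le\mathsf I(V_0;V_1,Z_1)\le\mathsf I(V_0;V_1)+\mathsf I(V;Z_1).$$

The last term is at most $C$, since $V$ takes values in $[\frac12,\frac32]$. By Jensen's inequality and (14), $\mathsf I(V_0;V_1)\le\log\sum_{i\ge0}e^{-2\lambda_i}\le\log(Cm)$. The average risk is thus at least
$$\frac1n\Big(\frac{c_1\gamma k}{4}-\log(Cm)\Big).$$
For $T_0$ large, this is at least $cT^{1/4}/n$.

*Step 6: the case $T<T_0$.* It suffices to prove the bound $c/n$. Let $X$ be the diffusion of Step 1 with $u=0$, run at a speed that makes its gap at least $\lambda$. Let $V=v+\eta X$, where $\eta$ is small and $v$ is uniform on $\{1,\,1+\varepsilon_0/(2\sqrt n)\}$. The average risk is at least $\mathsf I(v;Z_1^{n+1})-\mathsf I(v;Z_1^n)$.

As $\eta\to0$, the two laws of the returns converge in total variation to those of independent $\mathcal N(0,v)$ variables. Since $v$ takes two values, the informations converge too. In the limit, Pinsker's inequality bounds their difference below by $2\,\mathrm E[w(1-w)]\,\zeta^2$. Here $w=\mathrm P(v=1\mid Z_1^n)$, and $\zeta\ge cn^{-1/2}$ is the total variation distance between the two normal laws. The Kullback–Leibler divergence between the two samples of size $n$ is bounded, so $\mathrm E[w(1-w)]\ge c$. □

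## 4. Applications

### 4.1. Filtering the hidden variance

When $b$ and $a$ are known, the best mean-square estimate of $\overline V_{n+1}$ is the filter $v^*=\mathrm E(\overline V_{n+1}\mid Z_1^{n+1})$. It can be computed from the forecast density, as in empirical Bayes estimation with independent observations (cf. Jiang and Zhang 2009).

**Corollary 4.1.** *Let $0<v_-<v_+<\infty$. There is an estimator $\hat v$, based on $Z_1^{n+1}$ and depending only on $n$, $\delta$ and $v_\pm$, with the following property. For all $\Delta$, $\lambda$ and all diffusions in $\mathcal V(\lambda)$ with $(l,r)\subset[v_-,v_+]$,*
$$\mathrm E(\hat v-\overline V_{n+1})^2-\mathrm E(v^*-\overline V_{n+1})^2=\mathrm E(\hat v-v^*)^2\le Cr_n\log n,$$
*where $C$ also depends on $v_\pm$.*

**Proof.** Work conditionally on $Z_1^n$. The density $p=p(\cdot\mid Z_1^n)$ is a mixture of the $\varphi(\cdot\,;v)$, $v\in[v_-,v_+]$. These mixtures form a compact set for the Hellinger distance $d_H$. Fix a finite $n^{-1}$-net of this set, and let $\check p$ be its element nearest to $\hat p$. Then $d_H(\check p,p)\le2d_H(\hat p,p)+n^{-1}$, so $\mathrm E\,d_H^2(\check p,p)\le Cr_n$ by Theorem 3.1.

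Since $v\varphi(z;v)=\int_{|z|}^\infty y\varphi(y;v)\,dy$, Bayes' formula gives
$$v^*=\frac{F(Z_{n+1})}{p(Z_{n+1})},\qquad F(z)=\int_{|z|}^\infty yp(y)\,dy.$$
Define $\check F$ and $\hat v=\check F/\check p$ in the same way from $\check p$. As functions of $z$, both $v^*$ and $\hat v$ take values in $[v_-,v_+]$, and

$$(\hat v-v^*)(p+\check p)=2(\check F-F)+(\hat v+v^*)(p-\check p).$$

Let $\Theta=(p-\check p)^2/(p+\check p)$. The Cauchy–Schwarz inequality and $F+\check F\le v_+(p+\check p)$ give
$$(\check F-F)^2(z)\le v_+\,(p+\check p)(z)\int_{|z|}^\infty y\,\Theta(y)\,dy.$$
Consequently,

$$\int(\hat v-v^*)^2p\le C\int(1+y^2)\Theta(y)\,dy\le C\big(d_H^2(\check p,p)\log n+n^{-1}\big).$$

For the last step, use $\Theta\le2(\sqrt p-\sqrt{\check p})^2$ where $y^2\le C\log n$, and the Gaussian tail of $p+\check p\ge\Theta$ elsewhere. Taking expectations completes the proof. □

Theorem 3.1 also controls value-at-risk, without bounds on $V$. By Pinsker's inequality, the true conditional probability that $Z_{n+1}$ falls below a given quantile of $\hat p$ differs from its nominal level by at most $r_n/2$ in mean square.

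### 4.2. Classical models and sampling regimes

Consider $dV_t=\alpha(\mu-V_t)\,dt+\varsigma V_t^{\nu}\,dW_t$ with $\alpha,\mu,\varsigma>0$.

For $\nu=1/2$ and $2\alpha\mu\ge\varsigma^2$, this is the variance process of Heston (1993). The stationary law is a gamma law with shape at least one, and (A3) holds with $\delta=1/2$ and some $K$.

For $\nu=1$, it is the GARCH diffusion of Nelson (1990). The stationary law is an inverse gamma law with shape $1+2\alpha/\varsigma^2$, and (A3) holds for $\delta<2\alpha/\varsigma^2$ and some $K$.

Both processes are $\rho$-mixing (Genon-Catalot *et al.* 2000, Section 2.6). At fixed $\Delta$, the forecast of Theorem 3.1 therefore has risk $O((\log n)^9/n)$ in each model, although it uses neither parametric form.

For the nonparametric classes, Theorems 3.1 and 3.2 give the following minimax risks.

| Class | Sampling interval | Minimax risk |
|---|---|---|
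| $\mathcal V(\lambda)$, $\lambda>0$ fixed | $\Delta$ fixed | between the orders $n^{-1}$ and $n^{-1}(\log n)^9$ |
| $\mathcal V(\lambda)$, $\lambda>0$ fixed | $\Delta_n\to0$, $n\Delta_n\ge1$ | $\Delta_n^{-1/4}\,n^{-1+o(1)}$ |
| $\mathcal V(0)$ | arbitrary | $n^{-3/4+o(1)}$ |

The factors $\Lambda^C$ and $(\log n)^9$ are not claimed to be sharp. The forecast is built from finite nets, and we give no efficient algorithm for computing it. The proof uses the conditional Gaussian law of the returns, so it does not cover correlated $B$ and $W$.

## Appendix

We prove Proposition 3.2. We first reduce the distance between block laws to moments of low order. Formula (6) then shows that these moments are analytic in the time indices, so that few numbers describe them. The second step follows the classical treatment of analytic functions by Kolmogorov and Tikhomirov (1959).

**Lemma A.1.** *The map $\zeta\mapsto\varphi(\cdot\,;1+\zeta)\in L^1(\mathbb R)$ is holomorphic for $|\zeta|<1$. Its norm is at most $e^{|\zeta|^2}$ for $|\zeta|\le1/2$.*

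**Proof.** Put $v=1+\zeta$. Since $\operatorname{Re}(1/v)>0$, holomorphy follows by dominated convergence. The norm equals $(|v|/\operatorname{Re}v)^{1/2}$. As $|\sin\arg v|\le|\zeta|$, this is at most $(1-|\zeta|^2)^{-1/4}$. □

A *dyadic class* is either $\{0\}$ or a set $\{2^i,\dots,2^{i+1}-1\}$ with $i\ge0$. A *dyadic box* is a product of dyadic classes.

**Lemma A.2.** *Fix a dyadic box in $\mathbb N^j$, a number $U>0$ and an integer $R\ge1$. On this box, consider all functions*
$$F(k_1,\dots,k_j)=\langle u,\ G_1^{k_1}B_1G_2^{k_2}\cdots B_{j-1}G_j^{k_j}w\rangle,$$
*where the real Hilbert space is arbitrary, the $G_i$ are self-adjoint with $0\le G_i\le1$, $\|B_i\|\le1$ and $\|u\|\,\|w\|\le U$. These functions can be divided into at most $2^{(R+1)R^j}$ classes of uniform diameter at most $(2j+1)2^{j-R}U$.*

**Proof.** For $2^i\le k<2^{i+1}$ and $0<x\le1$, put $\vartheta=1-k/2^{i+1}\in(0,\frac12]$ and $y=2^{i+1}\log(1/x)$. Then

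$$x^k=\sum_{e\ge0}\frac{\exp(-y)\,y^e}{e!}\,\vartheta^e .$$

The coefficients lie in $[0,1]$ and depend only on $x$ and the dyadic class. At $x=0$, take them all to be zero. For the class $\{0\}$, take $\vartheta=0$ and the single coefficient $1$. By the spectral theorem,

$$F=\sum_{e\in\mathbb N^j}F_e\,\vartheta_1^{e_1}\cdots\vartheta_j^{e_j},\qquad |F_e|\le U.$$

Cut $[-U,U]$ into $2^{R+1}$ equal intervals. Classify $F$ by the intervals containing the $R^j$ coefficients with $\max_ie_i<R$. For two functions in one class, these terms differ by at most $2^{j-R}U$ in total. The remaining terms contribute at most $j2^{j-R}U$ to each function. □

By Proposition 2.2(ii) and (9), we may always take $U=1+2nM\le n^C$ below. The set $\{0,\dots,mM\}$ meets at most $CL$ dyadic classes.

**Proof of Proposition 3.2 in case (I).** Extend the function $\Phi$ of (11) to complex $\xi_k$ with $|\xi_k|\le\Lambda$. On this polydisc, $|hc_j\bar\xi_j|\le\frac12(m+1)^{-1/2}$. By Lemma A.1, $\Phi$ is holomorphic there and $\|\Phi\|_1\le e^{1/4}\le2$.

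By Cauchy's inequalities, every Taylor coefficient of $\Phi$ has norm at most $2$. Applied to $\zeta\mapsto\Phi(\zeta\xi)$, they also show that the homogeneous part of degree $j$ has norm at most $2\Lambda^{-j}$ on $[0,1]^t$. There are at most $(mM+1)^Q$ monomials of degree less than $Q$. Hence

$$\operatorname{dist}(\nu,\mu)\le8\Lambda^{-Q}+2(mM+1)^Q\max\Big|\int\xi_{k_1}\cdots\xi_{k_j}\,d(\nu^{t,s'}-\mu^{t,s'})\Big|, \tag{21}$$

where the maximum is over $t$, $s'$, $0\le j<Q$ and $1\le k_1\le\dots\le k_j\le t$.

Let $Q$ be the smallest integer with $8\Lambda^{-Q}\le n^{-c_0}/2$. Then $Q\le C(L/\log L)^{1/2}$. It suffices to make the maximum in (21) smaller than $e^{-CL^2}$ for a suitable $C$.

By (6), with $\xi$ acting by multiplication,

$$\int\xi_{k_1}\cdots\xi_{k_j}\,d\nu^{t,s'}=\langle u_s,\ G^{k_1-1}\xi\,G^{k_2-k_1}\xi\cdots\xi\,G^{t-k_j}w_{s'}\rangle .$$

For $j=0$ the right-hand side is $\langle u_s,G^{t-1}w_{s'}\rangle$. As a function of its $j+1\le Q$ exponents, this has the form in Lemma A.2. Apply that lemma with $R=\lceil CL^2\rceil$, for each $s'$, each $j$ and each dyadic box. There are at most $(CL)^Q$ such choices. The common refinement of the resulting partitions has the required diameter, and

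$$\mathcal H\le(CL)^Q(R+1)R^Q\le(CL^3)^{Q+1}\le\Lambda^C. \qquad\square$$

**Proof of Proposition 3.2 in case (II).** There are now at most two runs. We treat two runs, of lengths $k_1,k_2\ge1$. A single run is handled by omitting the second factor throughout.

Let $\kappa_j$ be the smallest power of two that is at least $k_j$. It depends only on the dyadic class of $k_j-1$, and $k_j\le\kappa_j\le2k_j$. Put

$$\Sigma_j=\frac1{4\kappa_j}\sum_{k\in\text{run }j}\xi_k,\qquad \eta_j=1-e^{-\Sigma_j}\in[0,\tfrac14].$$

Then $hc_j\bar\xi_j=-4hc_j(\kappa_j/k_j)\log(1-\eta_j)$. For complex $|\eta_j|\le1/2$, this has modulus at most $8h\log2<1/2$. By Lemma A.1, $\Phi$ is a holomorphic function of $(\eta_1,\eta_2)$ on this polydisc, with norm at most $2$.

The coefficient of $\eta_1^{i_1}\eta_2^{i_2}$ therefore has norm at most $2^{1+i_1+i_2}$. On $[0,\frac14]^2$, the terms with $\max(i_1,i_2)\ge Q$ have total norm at most $16\cdot2^{-Q}$. Expanding the other terms in powers of $e^{-\Sigma_1}$ and $e^{-\Sigma_2}$ gives

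$$\Big\|\int\Phi\,d(\nu^{t,s'}-\mu^{t,s'})\Big\|_1\le32\cdot2^{-Q}+16^Q\max_{0\le i_1,i_2<Q}\Big|\int e^{-i_1\Sigma_1-i_2\Sigma_2}\,d(\nu^{t,s'}-\mu^{t,s'})\Big|.$$

Take $Q=\lceil CL\rceil$. It then suffices to make the maximum smaller than a suitable negative power of $n$.

Let $E_j$ be multiplication by $\exp(-i_j\xi/(8\kappa_j))$, and let $G_j=E_jGE_j$. These operators are self-adjoint, and $0\le G_j\le1$. By (6),

$$\int e^{-i_1\Sigma_1-i_2\Sigma_2}\,d\nu^{k_1+k_2,s'}=\langle E_1u_s,\ G_1^{k_1-1}(E_1GE_2)\,G_2^{k_2-1}E_2w_{s'}\rangle .$$

The operators do not change as $(k_1-1,k_2-1)$ ranges over a dyadic box. Apply Lemma A.2 with $j=2$ and $R=\lceil CL\rceil$, for each box, each $s'$ and each $(i_1,i_2)$. There are at most $CL^4$ such choices, and each contributes at most $CL^3$ to the logarithm of the number of classes. Hence $\mathcal H\le CL^7$. □
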